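\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\energy}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Unitary}[1]{\mathbb{U}(#1)}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks[2]

\title{On the most atypical truncations of a random unitary matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider all of the $m\times m$ matrices obtained from one $n\times n$
Haar-distributed unitary matrix by choosing $m$ rows and $m$ columns, in any
order, with $\frac mn$ bounded away from $0$ and $1$. We show that the largest
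bounded-Lipschitz distance from the rescaled spectral measure of such a matrix
to the Petz--R\'effy measure is almost surely $(1+o(1))\sqrt{\log(m)/m}$, and
we find the largest value of each $C^1$ linear eigenvalue statistic to leading
order. The constant is explicit, and is determined by the usual limiting
variance less a correction due to the singular values. More generally, over any
deterministic family of at most $e^N$ truncations, where $n\le N=o(n^2)$, the
maximum agrees with that of an explicit Gaussian field up to $o(\sqrt N)$. The
main tool is an expansion of non-analytic linear statistics in traces of
noncommutative polynomials, valid outside an event of exponentially small
probability.
\end{abstract}

\maketitle

\section{Introduction}

Let $U$ be distributed according to Haar measure on $\Unitary n$, let $m<n$,
and write $\alpha=\frac mn$ and $k=n-m$. \.Zyczkowski and Sommers \cite{ZS}
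showed that the eigenvalues $z_1,\dots,z_m$ of the upper-left $m\times m$ block
of $\alpha^{-1/2}U$ have joint density
\begin{equation}\label{E:density}
\frac1Z\prod_{i<j}|z_i-z_j|^2\prod_{j=1}^m(1-\alpha|z_j|^2)^{k-1},
\qquad |z_j|<\alpha^{-1/2}.
\end{equation}
Petz and R\'effy \cite{PR} deduced that their empirical measure $\hat\mu$ is
close, for large $n$, to the measure $\mu_\alpha$ on the closed unit disc $D$
with density
\[f_\alpha(z)=\frac{1-\alpha}{\pi(1-\alpha|z|^2)^2}.\]
Meckes and Stewart \cite{MS} made this quantitative. For $m$ proportional to
$n$, they bounded $d_{BL}(\hat\mu,\mu_\alpha)$ by a multiple of
$\sqrt{\log(m)/m}$, with probability high enough to treat the nested corners of
$U$ simultaneously; see also \cite{MS2}.

The corners are only a few of the truncations that $U$ contains. If
$I=(i_1,\dots,i_m)$ and $J=(j_1,\dots,j_m)$ are lists of distinct indices, then
$U_{I,J}=(U_{i_pj_q})_{p,q\le m}$ has the same distribution as the upper-left
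block, and its eigenvalues depend on the order of the lists as well as on their
contents. It is thus natural to ask how far from $\mu_\alpha$ the spectrum can
be driven by someone who looks at $U$ before choosing $I$ and $J$. The purpose
of this paper is to answer that question.

Throughout, $\delta>0$ is fixed and $m=m_n$ satisfies
\[\delta\le\alpha\le1-\delta .\]
Almost sure statements hold for any coupling of the matrices of different
sizes. Let $\hat\mu_{I,J}$ be the empirical spectral measure of
$\alpha^{-1/2}U_{I,J}$, and let
\[L_f(I,J)=m\int f\,d(\hat\mu_{I,J}-\mu_\alpha).\]
Write $\tilde f$ for the function which equals $f$ on $D$ and is its bounded
harmonic extension outside $D$, and $f_0(r)$ for the average of $f$ over
$\{|z|=r\}$. Define
\begin{gather*}
\inprod fg=\frac1{4\pi}\int_\C\nabla\tilde f\cdot\overline{\nabla\tilde g},
\qquad \sigma(f)^2=\inprod ff,\\
\sigma_0(f)^2=\sum_{d=1}^\infty d\left(\int_0^1f_0'(r)\,r^2(1-r^2)^{d-1}\,dr\right)^2 .
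\end{gather*}
The quantity $\sigma(f)^2$ is the familiar limiting variance of a linear
statistic of a planar Coulomb gas \cite{RV,AHM}. Our main result is the
following.

\begin{thm}\label{T:main}
Suppose that $\delta\le\frac mn\le1-\delta$, and let $f:\C\to\R$ be $C^1$. With
probability one,
\[\lim_{n\to\infty}\frac{\max_{I,J}L_f(I,J)}{\sqrt{2m\log m}}
=\sqrt{\sigma(f)^2-\sigma_0(f)^2}.\]
The limit is the same if the maximum is taken only over the $m!$ orderings of
the columns of the upper-left block. It is positive unless $f$ is constant on
$D$.
\end{thm}

For the distance itself, the rate in \cite{MS} turns out to describe the worst
truncation exactly, with constant $1$.

\begin{thm}\label{T:distance}
Suppose that $\delta\le\frac mn\le1-\delta$. With probability one,
\[\max_{I,J}d_{BL}(\hat\mu_{I,J},\mu_\alpha)=(1+o(1))\sqrt{\frac{\log m}{m}},\]
whereas the maximum over principal submatrices ($I=J$) is $O(m^{-1/2})$. Both
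statements also hold for $W_1$.
\end{thm}

Theorem \ref{T:main} comes from a result on arbitrary families of truncations.
From now on a \emph{truncation} is a pair $\tau=(A,B)$ of $n\times m$ matrices
with orthonormal columns, and $L_f(\tau)$ is the centered linear statistic of
$\alpha^{-1/2}A^*UB$. We attach to $\tau$ the matrices
\[b_{++}=\frac{BA^*}{\sqrt\alpha},\quad b_{--}=\frac{AB^*}{\sqrt\alpha},\quad
b_{+-}=\frac{BB^*-\alpha}{\sqrt{\alpha(1-\alpha)}},\quad
b_{-+}=\frac{AA^*-\alpha}{\sqrt{\alpha(1-\alpha)}}.\]
With $\tr=\frac1n\Tr$, each satisfies $\tr(bb^*)=1$, and the last two are
traceless. Two truncations $\tau,\tau'$ have the \emph{overlaps}
\[\kappa=\tr\big(b_{++}(b'_{++})^*\big),\qquad
\rho=\tr(b_{+-}b'_{+-})\,\tr(b_{-+}b'_{-+}).\]

A \emph{necklace} $w$ is a nonempty sequence of signs
$(\epsilon_1,\dots,\epsilon_{|w|})$, taken up to rotation. Let $s(w)$ be the
number of rotations that fix it, and let $a,a',d$ count the cyclically adjacent
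pairs $++$, $--$, $+-$, respectively. Define
\[T_w(\tau)=\Tr\prod_{i=1}^{|w|}U^{\epsilon_i}b_{\epsilon_i\epsilon_{i+1}},\qquad
g_w(z)=z^a\bar z^{a'}(|z|^2-1)^d,\qquad c_w=\frac{\inprod f{g_w}}{s(w)}.\]
Let $G_f$ be the centered real Gaussian field, indexed by truncations, with
covariance
\begin{equation}\label{E:xi}
\xi_f(\kappa,\rho)=\sum_ws(w)|c_w|^2\kappa^a\bar\kappa^{a'}\rho^d .
\end{equation}
This is a positive combination of products of Gram kernels. It is real, because
reversing $w$ and changing all its signs conjugates $T_w$, $g_w$ and $c_w$. We
show in Lemma \ref{L:parseval} that $\xi_f(1,1)=\sigma(f)^2$.

\begin{thm}\label{T:compare}
Suppose that $\delta\le\frac mn\le1-\delta$ and $n\le N=o(n^2)$. Let
$f:\C\to\R$ be $C^1$, and for each $n$ let $\cT$ be a nonempty deterministic
family of at most $e^N$ truncations. With probability one,
\[\max_{\tau\in\cT}L_f(\tau)=\E\max_{\tau\in\cT}G_f(\tau)+o(\sqrt N).\]
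\end{thm}

For a Hermitian matrix, a polynomial statistic of the eigenvalues is the trace
of a polynomial in the matrix. Truncations of $U$ are far from normal, and even
$\sum|z_j|^2$ is not a Lipschitz function of the entries. The next theorem,
which is the heart of the paper, removes this obstacle.

\begin{thm}\label{T:expand}
Let $m$, $N$ and $f$ be as in Theorem \ref{T:compare}, and let
$\varepsilon,K>0$. If $\ell$ is large enough, then for all sufficiently large
$n$ and every truncation $\tau$,
\[\P\bigg[\Big|L_f(\tau)-\sum_{|w|\le\ell}c_wT_w(\tau)\Big|>\varepsilon\sqrt N\bigg]
\le e^{-KN}.\]
\end{thm}

Three special cases may help in reading these statements.
\begin{enumerate}
\item If $f$ is harmonic, then $\sigma_0(f)=0$, and the orderings of a block
achieve the same maximum as $m!$ independent Gaussian variables of variance
$\sigma(f)^2$. For $f(z)=\operatorname{Re}z$ this is a random assignment
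problem, whose Gaussian version is treated in \cite{MoSe}.

\item If $f(z)=|z|^2$, then $\sigma(f)^2=\frac12$ and
$\sigma_0(f)^2=\sum_d\frac1{d(d+1)^2}=2-\frac{\pi^2}6$. The largest value of
$\sum|z_j|^2$ therefore exceeds the typical one by
\[(1+o(1))\sqrt{\Big(\frac{\pi^2}3-3\Big)m\log m}.\]
The correction $\sigma_0(f)^2$ comes from the alternating necklaces. For these,
$T_w$ depends only on the singular values of the truncation, which reordering
does not change.

\item For principal submatrices with index sets $S$ and $S'$, we have
$\kappa=\alpha+(1-\alpha)r$ and $\rho=r^2$, where
$r=(\frac1n|S\cap S'|-\alpha^2)/(\alpha-\alpha^2)$. Thus $\xi_f$ is a power
series in $r$ with nonnegative coefficients, and $\sqrt n\,G_f$ is a mixed
$p$-spin Hamiltonian at fixed magnetization. By Theorem \ref{T:compare} with
$N=n$, the maximum of $L_f/\sqrt n$ is within $o(1)$ of the expected ground
state energy per site of this spin glass. See \cite{Pan,Chen} for the Parisi
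formula for such models.
\end{enumerate}

The closest earlier work concerns ordinary fluctuations. Borodin \cite{Bor}
proved a joint central limit theorem for finitely many overlapping submatrices
of a Wigner matrix. Recently Cipolloni, Erd\H os and Kolupaiev \cite{CEK} proved
one for the nested corners of a non-Hermitian matrix with i.i.d.\ entries, with
a logarithmic kernel of the same kind as \eqref{E:kernel} below. Such theorems
do not reach the events of probability $e^{-N}$ which govern our maxima.
Chatterjee and Ledoux \cite{CL} showed that most large principal submatrices of
a Hermitian matrix have nearly the same spectral measure. Extremes over
submatrices of symmetric random matrices have been studied for the largest
eigenvalue (see \cite{DJPY}) and, by spin glass methods, for the average entry
\cite{EKPZ}. We know of no earlier result of this kind for the spectral
measures of non-normal submatrices.

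\medskip

\noindent{\bf Definitions and notation.} The distance $W_1(\mu,\nu)$ is the
supremum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz functions $f$; for $d_{BL}$
one also requires $|f|\le1$. The logarithmic energy of a signed measure is
$\energy(\nu)=\iint\log\frac1{|x-y|}\,d\nu(x)\,d\nu(y)$. Constants $c,C$ may
depend on $\delta$ and on other fixed data such as $f$, $\ell$ and $K$, but not
on $n$ or on the truncations. We always assume that $n\le N=o(n^2)$.

A \emph{reduced word} is a product
$W=b_0U^{\epsilon_1}b_1\cdots U^{\epsilon_j}b_j$ with $j\ge1$ and
$\epsilon_i=\pm1$, where the $b_i$ are deterministic and $\tr b_i=0$ whenever
$0<i<j$ and $\epsilon_i\ne\epsilon_{i+1}$. The length $j$ and the operator
norms of the $b_i$ are understood to be bounded. We will use the following
standard facts.

\begin{lemma}\label{L:standard}
\textup{(a)} If $\Phi$ is $1$-Lipschitz on $\Unitary n$ for the
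Hilbert--Schmidt metric, then $\P[|\Phi-\E\Phi|>x]\le Ce^{-cnx^2}$. The same
holds on any finite Riemannian product of copies of $\Unitary k$ and of the
unit sphere of $\C^k$.

\textup{(b)} If $W$ is a reduced word, then $\P[|\Tr W|>x]\le Ce^{-cx^2}$.
\end{lemma}

Part (a) follows by tensorizing logarithmic Sobolev inequalities; see
\cite{Led,MM}. For (b), the Weingarten expansion \cite{CS} shows that $\E\tr W$
is within $O(n^{-2})$ of the value it takes when $U$ is a Haar unitary element
free from the $b_i$. For a reduced word that value is $0$. Since $\Tr W$ is
$C\sqrt n$-Lipschitz, (b) then follows from (a).

\section{Proofs of the Main Results}

Most of the work is in Theorem \ref{T:expand}, which we prove first. Fix $f$,
and define the real quantities
\[Y_\ell=\sum_{|w|\le\ell}c_wT_w,\qquad g_\ell=\sum_{|w|\le\ell}c_wg_w,\qquad
\sigma_\ell^2=\sum_{|w|\le\ell}s(w)|c_w|^2\qquad(\ell\ge1).\]
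The idea is that $Y_\ell-L_{g_\ell}$ is nearly independent of the eigenvalues,
while $Y_\ell$ and $L_{g_\ell}$ have nearly the same variance; their difference
must then be small. To obtain exponential bounds, we carry this out with
Laplace transforms in place of variances. The first lemma matches the two
variances.

\begin{lemma}\label{L:parseval}
As $\ell\to\infty$, $\sigma_\ell\to\sigma(f)$ and $\sigma(f-g_\ell)\to0$.
\end{lemma}

\begin{proof}
Let $x,y\in D$ and $|\kappa|,|\rho|\le1$, with $\rho$ real. Put
$\beta=\sqrt{(1-|x|^2)(1-|y|^2)}$ and
\[\mathsf T=\begin{pmatrix}\kappa x\bar y&\rho\beta\\ \beta&\bar\kappa\bar xy\end{pmatrix}.\]
The absolute row sums of $\mathsf T$ are at most $|x||y|+\beta\le1$. A necklace
of length $j$ has $j/s(w)$ representatives, so for $0<\theta<1$,
\begin{equation}\label{E:kernel}
\sum_w\theta^{|w|}\kappa^a\bar\kappa^{a'}\rho^d\,
\frac{g_w(x)\overline{g_w(y)}}{s(w)}
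=\sum_{j\ge1}\frac{\theta^j}j\Tr\mathsf T^j
=-\log\big(|1-\theta\kappa x\bar y|^2-\theta^2\rho\beta^2\big),
\end{equation}
and the series converge absolutely and uniformly.

Suppose first that $f$ is a real polynomial in $z,\bar z$, and let $f^H$ be the
harmonic polynomial equal to $f$ on $\partial D$. Since
$\tilde f(z)=f^H(1/\bar z)$ outside $D$,
\begin{equation}\label{E:gamma}
\gamma_f:=-\frac1{4\pi}\Delta\tilde f
=-\frac1{4\pi}\dv\big(\mathbf 1_D\nabla(f+f^H)\big).
\end{equation}
This signed measure has mass zero, and is the sum of a bounded density on $D$
and a bounded density on $\partial D$. Its logarithmic potential is
$\frac12\tilde f$ plus a constant. Hence $\inprod gf=\int g\,d\gamma_f$ for
polynomials $g$, and $2\energy(\gamma_f)=\sigma(f)^2$.

Take $\kappa=\rho=1$ in \eqref{E:kernel}. The argument of the logarithm is at
most $4$, is at least
\[|1-\theta x\bar y|^2-(1-\theta|x|^2)(1-\theta|y|^2)=\theta|x-y|^2,\]
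and tends to $|x-y|^2$ as $\theta\uparrow1$. Integrating against
$\gamma_f\otimes\gamma_f$ and using dominated convergence gives
$\sum_ws(w)|c_w|^2=2\energy(\gamma_f)=\sigma(f)^2$.

Thus $f\mapsto(c_w)$ extends to an isometry on the completion of the
polynomials under $\sigma$. This completion contains the $C^1$ functions,
because
\[\frac1{4\pi}\int_D|\nabla f|^2\le\sigma(f)^2\le\frac1{2\pi}\int_D|\nabla f|^2 .\]
The adjoint of an isometry is a continuous left inverse of it, and here it maps
$(c_w\mathbf 1_{|w|\le\ell})$ to $g_\ell$. So $g_\ell\to f$.
\end{proof}

We next show that $Y_\ell$ behaves like a Gaussian field at the scale
$\sqrt N$. The covariance is the one given by second order freeness \cite{MSS},
and the interpolation is in the spirit of Nourdin, Peccati and Viens
\cite{NPV}. Let $\xi_\ell$ be the part of \eqref{E:xi} with $|w|\le\ell$, and
let $G_\ell$ be a centered Gaussian field with this covariance, independent
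of $U$.

\begin{lemma}\label{L:traces}
Fix $\ell$. If $t=O(\sqrt N)$, then
$\log\E e^{tY_\ell(\tau)}=\frac12t^2\sigma_\ell^2+o(N)$. If $|\cT|\le e^N$,
then $\E\max_\cT Y_\ell=\E\max_\cT G_\ell+o(\sqrt N)$.
\end{lemma}

\begin{proof}
Let $(X_p)$ be an orthonormal basis of the skew-Hermitian matrices for the
inner product $n\Tr(XX'^*)$. Let $\partial_p$ denote differentiation along
$Ue^{uX_p}$ at $u=0$, and let $\Delta_U=\sum_p\partial_p^2$. For all matrices
$M,M'$,
\[\sum_pX_pMX_p=-\tr(M)\,\mathrm{Id},\qquad
\sum_p\Tr(X_pM)\overline{\Tr(X_pM')}=\tr(MM'^*).\]
Differentiating the $i$th unitary factor of $T_w$ inserts $\epsilon_iX_p$ just
after that factor if $\epsilon_i=+$, and just before it if $\epsilon_i=-$. Call
this position the $i$th cut, and let $W_i$ be the reduced word obtained by
opening the cyclic product there. An arc between two different cuts is either a
reduced word or the single traceless matrix $b_{+-}$. Therefore
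$\Delta_UT_w+|w|T_w$ is a sum of boundedly many terms $\pm\frac1n\Tr W\Tr W'$,
with $W$ and $W'$ reduced. Also,
\begin{equation}\label{E:carre}
\sum_p\partial_pT_w(\tau)\,\overline{\partial_pT_{w'}(\tau')}
=\sum_{i,j}\epsilon_i\epsilon'_j\tr(W_iW_j'^*).
\end{equation}

Let $W,W'$ be reduced words with coefficients $b_i,b_i'$. If their last signs
differ, then $WW'^*$ is reduced. Otherwise, split the matrix at the junction
into a traceless part and a scalar. The first gives a reduced word, and in the
second two unitary factors cancel. Continuing in this way, $\tr(WW'^*)$ is a
bounded linear combination of normalized traces of reduced words, plus the term
$\prod_i\tr(b_ib_i'^*)$ if the two sequences of signs coincide.

In \eqref{E:carre} such a term requires $w=w'$. There are then $|w|s(w)$
coincidences with $\epsilon_i=\epsilon'_j$, each contributing
$\kappa^a\bar\kappa^{a'}\rho^d$. A coincidence with $\epsilon_i\ne\epsilon'_j$
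contributes nothing, since one word then begins with the coefficient $b_{+-}$
and the other with the identity. Writing $Y=Y_\ell$ and
$Y^\circ=\sum_{|w|\le\ell}c_wT_w/|w|$, we conclude that
\[Y(\tau)=-\Delta_UY^\circ(\tau)+r_1(\tau),\qquad
\sum_p\partial_pY^\circ(\tau)\,\partial_pY(\tau')
=\xi_\ell(\kappa,\rho)+r_2(\tau,\tau').\]
Here $|r_1|\le CS^2/n$ and $|r_2|\le CS/n$ on $\cT$, where $S$ is the largest
value of $|\Tr W|$ in a collection of at most $C|\cT|^2$ reduced words. By
Lemma \ref{L:standard}, $\E e^{cS^2}\le Ce^{2N}$, and so $\E S^2\le CN$.

Let $\E_t$ denote expectation under the law tilted by $e^{tY(\tau)}$. For
$t=O(\sqrt N)$, Lemma \ref{L:standard} shows that the density of this law has
$L^2$ norm at most $e^{CN}$. The Cauchy--Schwarz and Jensen inequalities then
give $\E_tS^2\le CN$. Integrating by parts on $\Unitary n$,
\[\frac{d}{dt}\log\E e^{tY}=\E_tY=t\sigma_\ell^2+\E_t[tr_2+r_1]
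=t\sigma_\ell^2+O(N/n).\]
Since $N/n=o(\sqrt N)$, the first claim follows.

For the second, let $\Phi(x)=\frac1t\log\sum_{\tau\in\cT}e^{tx_\tau}$, now with
$t=n^{1/2}N^{1/4}$. Its partial derivatives satisfy $\sum|\Phi_\tau|=1$ and
$\sum|\Phi_{\tau\tau'}|\le2t$, and $0\le\Phi(x)-\max_\tau x_\tau\le N/t$.
Integration by parts in $U$ and in $G_\ell$ gives
\[\frac{d}{d\theta}\E\Phi\big(\sqrt\theta\,Y+\sqrt{1-\theta}\,G_\ell\big)
=\frac12\E\sum_{\tau,\tau'}\Phi_{\tau\tau'}r_2(\tau,\tau')
+\frac1{2\sqrt\theta}\E\sum_\tau\Phi_\tau r_1(\tau).\]
The expected maxima thus differ by at most
$C(t\sqrt N/n+N/n+N/t)=o(\sqrt N)$.
\end{proof}

We now turn to the eigenvalues. Multiplying $U$ on the left and on the right by
fixed unitary matrices shows that the joint law of the spectrum and the $T_w$
does not depend on $\tau$. Until Theorem \ref{T:expand} is proved, we may
therefore take $\tau$ to be the upper-left block.

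The density \eqref{E:density} is $Z^{-1}e^{-H}$, where
\[H=\sum_{i\ne j}\log\frac1{|z_i-z_j|}+m\Big(1-\frac1k\Big)\sum_jV(z_j),\qquad
V(z)=-\frac{1-\alpha}\alpha\log(1-\alpha|z|^2).\]
Let $\energy_V(\mu)=\energy(\mu)+\int V\,d\mu$, let
$h(z)=\int\log\frac1{|z-x|}\,d\mu_\alpha(x)$, and put
\[\zeta=2h+V-2\energy(\mu_\alpha)-\int V\,d\mu_\alpha .\]
On $D$ this function is radial and harmonic, with $\mu_\alpha$-mean zero, so it
vanishes. Outside $D$ its derivative with respect to $|z|^2$ is
$\frac{|z|^2-1}{|z|^2(1-\alpha|z|^2)}$. Hence $\zeta\ge c(|z|-1)_+^2$, and also
$V\le\zeta+C$. Let $\omega$ be the uniform probability measure on the disc of
radius $\eta=m^{-1/2}$ about $0$, and set
\[\nu=m(\hat\mu*\omega-\mu_\alpha),\qquad F=\energy(\nu)+m\sum_j\zeta(z_j).\]
Both terms of $F$ are nonnegative. The next lemma follows the method of
\cite{CHM,MS}, except that we keep the $m\log m$ term of the partition
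function, as in \cite{SS}.

\begin{lemma}\label{L:coulomb}
We have $\E e^{(1-C/m)F}\le e^{Cm}$ and
$mW_1(\hat\mu,\mu_\alpha)\le C\sqrt F+\sqrt m$. For fixed $K$ and fixed
$f\in C^1$, uniformly on $\{F\le KN\}$,
\[mW_1(\hat\mu,\mu_\alpha)\le\sqrt F+\sqrt m+o(\sqrt N),\qquad
|L_f|\le2\sigma(f)\sqrt F+o(\sqrt N).\]
\end{lemma}

\begin{proof}
By superharmonicity,
\begin{align*}
\sum_{i\ne j}\log\frac1{|z_i-z_j|}
&\ge m^2\energy(\hat\mu*\omega)-m\energy(\omega)\\
&=\energy(\nu)+2m\sum_j(h*\omega)(z_j)-m^2\energy(\mu_\alpha)
-\frac m2\log m-\frac m4 .
\end{align*}
Since $\Delta h$ is bounded, $h*\omega\ge h-C\eta^2$. Therefore
\begin{equation}\label{E:H}
H\ge\Big(1-\frac Cm\Big)F+m^2\energy_V(\mu_\alpha)-\frac m2\log m-Cm .
\end{equation}
Orthogonality of the monomials gives
\[Z=m!\prod_{j=0}^{m-1}\frac{\pi\,j!\,(k-1)!}{\alpha^{j+1}(j+k)!}.\]
By Stirling's formula, the logarithm of the $j$th factor is
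$m\varphi_\alpha(\frac jm)+\frac12\log\frac{j+1}{m^2}+O(1)$, for functions
$\varphi_\alpha$ of uniformly bounded variation on $[0,1]$. So
$\log Z=m^2\int_0^1\varphi_\alpha+\frac m2\log m+O(m)$. On the other hand,
Jensen's inequality for $\mu_\alpha^{\otimes m}$ gives
$\log Z\ge-m^2\energy_V(\mu_\alpha)-Cm$. Letting $m\to\infty$ with the rational
number $\alpha$ held fixed, we see that
$\int_0^1\varphi_\alpha\ge-\energy_V(\mu_\alpha)$. Together with \eqref{E:H},
this proves the exponential moment bound.

Given a Lipschitz function $f$, let $f^\sharp=f$ on $D$ and
$f^\sharp(z)=f(1/\bar z)$ elsewhere. This does not increase the Lipschitz
constant, and $\int_\C|\nabla f^\sharp|^2=2\int_D|\nabla f|^2$. Write
\begin{equation}\label{E:three}
L_f=\int f^\sharp\,d\nu+\sum_j(f^\sharp-f^\sharp*\omega)(z_j)
+\sum_j(f-f^\sharp)(z_j).
\end{equation}
The logarithmic potential of $\nu$ has Dirichlet integral $2\pi\energy(\nu)$,
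so integration by parts bounds the first term by
$(\frac1\pi\int_D|\nabla f|^2)^{1/2}\sqrt F$. This is at most
$2\sigma(f)\sqrt F$, and it is at most $\sqrt F$ if $f$ is $1$-Lipschitz. In
the latter case the second term is at most $\sqrt m$, and the third is at most
\[2\sum_j(|z_j|-1)_+\le C\sqrt{m_+F/m},\qquad m_+=\#\{j:|z_j|\ge1-\eta\}.\]
This gives the first bound on $W_1$. On $\{F\le KN\}$ that bound shows
$W_1(\hat\mu,\mu_\alpha)=o(1)$. Hence $m_+=o(m)$, and the third term is
$o(\sqrt N)$. Finally, if $f$ is a fixed $C^1$ function, then
$f^\sharp-f^\sharp*\omega=o(\eta)$ uniformly on $\{|z|<1-\eta\}$. The second
term of \eqref{E:three} is then $o(m\eta)+O(m_+\eta)=o(\sqrt m)$.
\end{proof}

Only a lower bound is needed for the Laplace transform of a linear statistic.
We obtain it by transporting the eigenvalues, a method used in this setting by
Lebl\'e and Serfaty \cite{LS}.

\begin{lemma}\label{L:lower}
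If $g$ is a fixed real polynomial in $z,\bar z$ and $t=O(\sqrt N)$, then
\[\log\E e^{tL_g}\ge\tfrac12t^2\sigma(g)^2-o(N).\]
\end{lemma}

\begin{proof}
First, $\E L_g=O(1)$. By rotation invariance it is enough to check this for
$g=|z|^{2q}$, and in that case the determinantal form of \eqref{E:density}
gives
\[\E\sum_j|z_j|^{2q}=\alpha^{-q}\sum_{j=1}^m\prod_{i=0}^{q-1}\frac{j+i}{j+k+i}
=m\int_0^1\Big(\frac x{\alpha x+1-\alpha}\Big)^qdx+O(1).\]
The last integral equals $\int|z|^{2q}\,d\mu_\alpha$.

By passing to subsequences, we may assume that $\alpha\to\alpha_0$. Write
$\mu=\mu_{\alpha_0}$. Choose a smooth vector field $\psi$, compactly supported
in $\{|z|<\alpha_0^{-1/2}\}$, such that
$f_{\alpha_0}\psi=\frac1{4\pi}\nabla(g+g^H)$ on $D$. By \eqref{E:gamma},
$-\dv(\psi\mu)=\gamma_g$. For small $u$, let $\phi_u(z)=z+u\psi(z)$, and let
$\mathbb Q_u$ be the law of $(\phi_u(z_j))_{j\le m}$. Its relative entropy with
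respect to $\mathbb Q_0$ is
\begin{align*}
m^2e_n(u):=\E\bigg[&-\sum_{i\ne j}\log\Big|1+u\frac{\psi(z_i)-\psi(z_j)}{z_i-z_j}\Big|\\
&+m\Big(1-\frac1k\Big)\sum_j\big(V(\phi_u(z_j))-V(z_j)\big)
-\sum_j\log\det\nabla\phi_u(z_j)\bigg].
\end{align*}
The functions $e_n$ are nonnegative, vanish at $0$, and have uniformly bounded
third derivatives near $0$. Thus $e_n(u)=\frac12e_n''(0)u^2+O(|u|^3)$.

Let $\mu^u$ be the image of $\mu$ under $\phi_u$. Since $\hat\mu\to\mu$ in
probability, for fixed $u$ we have
\[e_n(u)\longrightarrow\energy_V(\mu^u)-\energy_V(\mu)
=\energy(\mu^u-\mu)+\int\zeta\,d\mu^u,\]
with $V$ and $\zeta$ taken at $\alpha_0$. The last integral is $O(|u|^3)$,
because $\mu^u$ has mass $O(|u|)$ outside $D$, all within distance $O(|u|)$ of
$D$. Moreover,
\[\frac{\mu^u-\mu}u=-\dv J_u,\qquad
J_u=\frac1u\int_0^u(\psi\circ\phi_x^{-1})\,\mu^x\,dx ,\]
and $J_u\to\psi\mu$ in $L^2(\C)$ as $u\to0$. The quadratic form
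$J\mapsto\energy(\dv J)$ is continuous in the $L^2$ norm, so
$u^{-2}\energy(\mu^u-\mu)\to\energy(\gamma_g)=\frac12\sigma(g)^2$. It follows
that $e_n''(0)\to\sigma(g)^2$.

Now take $u=t/m=o(1)$. The relative entropy is $\frac12t^2\sigma(g)^2+o(N)$,
and the mean of $L_g$ under $\mathbb Q_u$ is
\[\E L_g+t\Big(\int\nabla g\cdot\psi\,d\mu+o(1)\Big)=t\sigma(g)^2+o(\sqrt N).\]
The Gibbs variational inequality completes the proof.
\end{proof}

To connect the two Laplace transforms we need the law of $U$ given the unscaled
eigenvalues $\lambda_j=\sqrt\alpha\,z_j$. The following is a product form of
the Schur decomposition; compare \cite{ZS,Dub}. Write $\C^n=\C^m\oplus\C^k$,
and let $P$ be the projection onto the first summand. For $|x|<1$, $j\le m$ and
a unit vector $v\in\C^k$, let $R_j(x,v)$ be the unitary map
\[e_j\mapsto xe_j+\sqrt{1-|x|^2}\,v,\qquad v\mapsto\sqrt{1-|x|^2}\,e_j-\bar xv\]
which fixes $\{e_j,v\}^\perp$ pointwise. Let $v_1,\dots,v_m$ be uniform unit
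vectors in $\C^k$ and let $\Theta$ be Haar-distributed in $\Unitary k$, all
independent. Put
\[\cU(\lambda)=R_1(\lambda_1,v_1)\cdots R_m(\lambda_m,v_m)\,(\mathrm{Id}\oplus\Theta),
\qquad r_0=\sqrt{1-\delta/2}.\]

\begin{lemma}\label{L:schur}
\textup{(a)} If $\Phi$ is continuous on $\Unitary n$ and invariant under
conjugation by $\Unitary m\oplus\mathrm{Id}$, then $\E\Phi(\cU(\lambda))$ is a
symmetric function of $\lambda$, and it is a version of
$\E[\Phi(U)\mid\lambda]$.

\textup{(b)} If all $|\lambda_j|\le r_0$, then $\cU(\lambda)$ is a
$C$-Lipschitz function of $(v_1,\dots,v_m,\Theta)$, from the Riemannian product
metric to the Hilbert--Schmidt norm.
\end{lemma}

\begin{proof}
(a) Label the eigenvalues in uniformly random order. Conjugate $U$ by a uniform
element of $\Unitary m$ among those taking the eigenline of $\lambda_1$ to
$\C e_1$, and let $A'$ be the compression of the result to the span of
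$e_2,\dots,e_m$. Eigenvalues and eigenlines are the zeros of
$(\lambda_1,x)\mapsto(PU-\lambda_1)x$ on $\C\times\C\mathrm P^{m-1}$, and the
real Jacobian at a zero with $x=e_1$ is $|\det(A'-\lambda_1)|^2$. Under Haar
measure, the density of $PUe_1$ at $y$ is proportional to $(1-|y|^2)^{k-1}$. By
the coarea (Kac--Rice) formula and unitary invariance, the law of the
conjugated matrix is therefore obtained by conditioning Haar measure on
$PUe_1=\lambda_1e_1$, and integrating over $\lambda_1$ with a weight
proportional to
\[(1-|\lambda_1|^2)^{k-1}|\det(A'-\lambda_1)|^2 .\]

The conditioned Haar matrix is $R_1(\lambda_1,v_1)(1\oplus U')$, with $v_1$
uniform and $U'$ an independent Haar matrix in $\Unitary{n-1}$, whose
upper-left block is $A'$. The weight depends only on the eigenvalues. Given
these, then, $v_1$ is still uniform and independent of $U'$, and $U'$ has the
law of a Haar matrix conditioned on the eigenvalues of its block. Conjugation
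by $1\oplus\Unitary{m-1}\oplus\mathrm{Id}$ fixes $R_1$, so induction on $m$
gives the formula for the conditional expectation. Since the labelling was
uniformly random, this function is symmetric almost everywhere. Being
continuous, it is symmetric everywhere.

(b) Write $R_j=R_j(\lambda_j,v_j)$ and $Q_j=R_1\cdots R_j$. For a variation
$(\dot v_j)$ of the vectors,
\[\dot\cU\,\cU^{-1}=\sum_jQ_{j-1}\Omega_jQ_{j-1}^{-1},\qquad
\Omega_j=\dot R_jR_j^{-1},\qquad\|\Omega_j\|\le C|\dot v_j|.\]
The compression of $\Omega_j$ to $\{e_j,v_j\}^\perp$ is zero. The unit vectors
$e_j$ and $R_je_j$ span the same plane as $e_j$ and $v_j$, and their inner
product has modulus at most $r_0$. The map $Q_{j-1}$ takes them to $e_j$ and
$\cU e_j$. The $j$th summand can therefore be written as
\[e_jx_{j,1}^*+(\cU e_j)x_{j,2}^*+x_{j,3}e_j^*+x_{j,4}(\cU e_j)^*,\qquad
|x_{j,i}|\le C|\dot v_j|.\]
Each of the families $(e_j)$ and $(\cU e_j)$ is orthonormal, so the sum has
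Hilbert--Schmidt norm at most $C(\sum_j|\dot v_j|^2)^{1/2}$. The dependence on
$\Theta$ is isometric.
\end{proof}

We can now make precise the near independence of $Y_\ell-L_{g_\ell}$ from the
eigenvalues. The proof also explains where the polynomials $g_w$ come from.

\begin{lemma}\label{L:flat}
Fix $\ell$ and $K$, let $t=O(\sqrt N)$, and define
\[\Psi(\lambda)=\log\E\exp\big\{t\big(Y_\ell(\cU(\lambda))-L_{g_\ell}(\lambda)\big)\big\}.\]
The oscillation of $\Psi$ on $\{F\le KN\}$ is $o(N)$.
\end{lemma}

\begin{proof}
If $|\lambda_j|>r_0$, then $\zeta(z_j)\ge c$, so on $\{F\le KN\}$ there are
$O(N/n)$ such indices. Replacing these $\lambda_j$ by $0$ changes
$\cU(\lambda)$ by a matrix of rank $O(N/n)$. It thus changes the trace of any
word, and also $L_{g_\ell}$ and $mW_1(\hat\mu,\mu_\alpha)$, by
$O(N/n)=o(\sqrt N)$; in particular it changes $\Psi$ by $o(N)$. So it suffices
to consider sets of the form
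\[\Lambda=\big\{\lambda:\ \max_j|\lambda_j|\le r_0,\quad
mW_1(\hat\mu,\mu_\alpha)\le C\sqrt N\big\}.\]
After relabelling, two points of $\Lambda$ are at $\ell^1$ distance
$O(\sqrt N)$, and the segment between them lies in a set of the same form with
a larger constant. Since $\Psi$ is symmetric, it is enough to prove that
\begin{equation}\label{E:gradient}
\sup_{\lambda\in\Lambda}|\nabla_{\lambda_1}\Psi(\lambda)|=o(\sqrt N).
\end{equation}

In the rest of the proof, all words have coefficients in the span of
$\mathrm{Id}$ and $P$, as the $b_{\epsilon\epsilon'}$ do. Let $\P_t$ be the law
of $(v_1,\dots,v_m,\Theta)$ tilted by $\exp\{tY_\ell(\cU(\lambda))\}$. We write
$\approx$ for equality up to a bounded error which tends to $0$ in
$\P_t$-probability, uniformly in $\lambda\in\Lambda$.

\emph{Step 1: traces.} We claim that $\tr W(\cU(\lambda))\approx0$ for each
reduced word $W$. By Lemmas \ref{L:standard}(b), \ref{L:coulomb} and
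\ref{L:schur}(a), there is a configuration $\lambda^0$ with $F=O(N)$ and
$\E\tr W(\cU(\lambda^0))=o(1)$. By the replacement above, we may take it
instead to lie in a set of the form $\Lambda$. The function
$\E\tr W(\cU(\lambda))$ is symmetric. Its partial derivatives are $O(1/n)$ when
all $|\lambda_j|\le r_0$, since the derivative of $R_j$ in $\lambda_j$ is then
bounded and of rank at most two. Hence this function is $o(1)$ throughout
$\Lambda$. Lemmas \ref{L:standard}(a) and \ref{L:schur}(b) now give, for fixed
$\varepsilon>0$ and large $n$,
\[\P\big[|\tr W(\cU(\lambda))|>\varepsilon\big]\le Ce^{-c\varepsilon^2n^2}.\]
The density of $\P_t$ is at most $e^{C|t|n}=e^{o(n^2)}$, and the claim follows.

\emph{Step 2: matrix elements.} Write $e=e_1$, $v=v_1$,
$R=R_1(\lambda_1,v)$ and $\cU=\cU(\lambda)=RU'$. The matrix $U'$ fixes $e$, and
before tilting it is independent of $v$. Since $R-\mathrm{Id}$ has rank at most
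two, the conditional density of $v$ given $U'$ under $\P_t$ is at most
$e^{C|t|}=e^{o(n)}$. If $W$ is reduced, then so is $(\mathrm{Id}-P)W$.
Concentration on the sphere and Step 1 thus give
\[v^*W(U')v\approx\frac nk\tr\big((\mathrm{Id}-P)W(U')\big)\approx0 .\]
Also $e^*W(U')v=0$. If $\Pi$ denotes the projection onto the plane spanned by
$e$ and $v$, then
\begin{equation}\label{E:escape}
\Pi\,W(U')v\approx0\qquad\text{for every reduced word }W.
\end{equation}

\emph{Step 3: reduction to the plane.} Let $M=Ree^*$, and let $W(M)$ be the
result of substituting $M$ for $U$ and $M^*$ for $U^{-1}$ in $W$. For a reduced
word $W=b_0U^{\epsilon_1}\cdots U^{\epsilon_j}b_j$ and a bounded vector $y$ in
the plane, we claim that
\begin{equation}\label{E:induction}
W(\cU)y\approx W(M)y+\sum_{i=1}^jx_i\,b_0U'^{\epsilon_1}\cdots b_{i-1}U'^{\epsilon_i}v
\end{equation}
for some bounded scalars $x_i$. To see this, apply the factors of $W$ one at a
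time, starting from the right. The $b_i$ preserve the plane. For $y$ in the
plane,
\[\cU y=My+(v^*y)RU'v\approx My+(v^*y)U'v,\qquad
\cU^{-1}y=M^*y+(v^*R^*y)U'^{-1}v .\]
Every other vector present at a given stage is a multiple of some
$x=W'(U')v$, where both $W'$ and $U^\epsilon W'$ are reduced and $\epsilon$ is
the next sign to be applied. By \eqref{E:escape}, $\Pi x\approx0$ and
$\Pi U'^\epsilon x\approx0$. Since $R$ is the identity on the orthogonal
complement of the plane, $\cU^\epsilon x\approx U'^\epsilon x$. This proves
\eqref{E:induction}, and another use of \eqref{E:escape} gives
\begin{equation}\label{E:compress}
\Pi\,W(\cU)\,\Pi\approx\Pi\,W(M)\,\Pi .
\end{equation}

\emph{Step 4: the derivative.} Let a dot denote differentiation in $\lambda_1$,
in a fixed direction. The matrix $\Omega=\dot RR^{-1}$ is bounded and
skew-Hermitian, and $\Omega=\Pi\Omega\Pi$. The derivatives of
$\cU,\cU^{-1},M,M^*$ are $\Omega\cU,-\cU^{-1}\Omega,\Omega M,-M^*\Omega$. Hence
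$\dot T_w(\cU)$ is a sum of terms $\pm\Tr(\Omega W(\cU))$ with $W$ reduced, and
$\dot T_w(M)$ is the same sum with $M$ in place of $\cU$. By
\eqref{E:compress}, $\dot T_w(\cU)\approx\dot T_w(M)$.

Finally, $M=ye^*$ with $y=\lambda_1e+\sqrt{1-|\lambda_1|^2}\,v$. So $T_w(M)$ is
a product of scalars, one for each adjacent pair of signs:
\[e^*b_{++}y=z_1,\quad y^*b_{--}e=\bar z_1,\quad
e^*b_{+-}e=\sqrt{\tfrac{1-\alpha}\alpha},\quad
y^*b_{-+}y=\sqrt{\tfrac\alpha{1-\alpha}}\,(|z_1|^2-1).\]
The pairs $+-$ and $-+$ occur equally often, and therefore $T_w(M)=g_w(z_1)$.
We have shown that $\nabla_{\lambda_1}(Y_\ell(\cU)-L_{g_\ell})\approx0$. Since
$\nabla_{\lambda_1}\Psi$ is $t$ times the $\P_t$-expectation of this gradient,
\eqref{E:gradient} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:expand}]
Fix $\ell$, write $Y=Y_\ell$ and $g=g_\ell$, and let $t=\beta\sqrt N$ for a
fixed real $\beta$. Let $\mathcal G=\{F\le K'N\}$. By Lemma \ref{L:coulomb},
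$2|tL_g|\le\frac12F+CN$, so that $\E e^{2tL_g}\le e^{CN}$; also
$\P[\mathcal G^c]\le e^{Cm-K'N/2}$. If $K'$ is large, the Cauchy--Schwarz
inequality gives $\E[e^{tL_g};\mathcal G^c]\le e^{-N}$. The bound of Lemma
\ref{L:lower} then holds for $\E[e^{tL_g};\mathcal G]$ as well. Conditioning on
the eigenvalues,
\[\E e^{tY}\ge\E\big[e^{tL_g+\Psi};\mathcal G\big]
\ge\exp\Big\{\inf_{\mathcal G}\Psi+\tfrac12t^2\sigma(g)^2-o(N)\Big\}.\]
Lemma \ref{L:traces} evaluates the left side, and Lemma \ref{L:flat} lets us
replace the infimum by a supremum. Thus
\begin{equation}\label{E:key}
\E\big[e^{t(Y-L_g)};\mathcal G\big]\le\exp\Big\{\sup_{\mathcal G}\Psi\Big\}
\le\exp\Big\{\tfrac12\beta^2\big(\sigma_\ell^2-\sigma(g_\ell)^2\big)N+o(N)\Big\}.
\end{equation}
The left side increases with $K'$, so the resulting bound holds for every
fixed $K'$.

Given $\varepsilon$ and $K$, choose $K'$ so that
$\P[\mathcal G^c]\le e^{-(K+1)N}$, and take $\beta=\pm2(K+3)/\varepsilon$. By
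Lemma \ref{L:parseval}, all large $\ell$ satisfy
\[\tfrac12\beta^2\big(\sigma_\ell^2-\sigma(g_\ell)^2\big)\le1,\qquad
2\sigma(f-g_\ell)\sqrt{K'}\le\frac\varepsilon4 .\]
Markov's inequality and \eqref{E:key} then give
\[\P\big[|Y-L_g|>\tfrac\varepsilon2\sqrt N,\ \mathcal G\big]\le2e^{-(K+2)N+o(N)}.\]
On $\mathcal G$, Lemma \ref{L:coulomb} gives
$|L_f-L_g|\le\frac\varepsilon2\sqrt N$ for large $n$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:compare}]
Fix $\varepsilon>0$. In law, $G_f$ is the sum of $G_\ell$ and an independent
centered Gaussian field of variance $\sigma(f)^2-\sigma_\ell^2$. So for large
$\ell$,
\[\big|\E\max_\cT G_f-\E\max_\cT G_\ell\big|
\le\sqrt{2N(\sigma(f)^2-\sigma_\ell^2)}\le\varepsilon\sqrt N .\]
By Theorem \ref{T:expand} with $K=2$ and a union bound, we may also assume that
$\max_\cT|L_f-Y_\ell|\le\varepsilon\sqrt N$ outside an event of probability
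$e^{-N}$. The function $\max_\cT Y_\ell$ is $C\sqrt n$-Lipschitz in $U$, so it
is within $\varepsilon\sqrt N$ of its mean outside an event of probability
$Ce^{-c\varepsilon^2N}$. By Lemma \ref{L:traces}, this mean is
$\E\max_\cT G_\ell+o(\sqrt N)$. Since $N\ge n$, the exceptional probabilities
are summable, and the Borel--Cantelli lemma applies.
\end{proof}

Theorem \ref{T:main} is now a computation with Gaussian variables.

\begin{proof}[Proof of Theorem \ref{T:main}]
There are at most $n^{2m}$ pairs $(I,J)$, so Theorem \ref{T:compare} applies
with $N=2m\log n$, and it remains to evaluate $\E\max G_f$. For two such
truncations, $\kappa\in[0,1]$ is the fraction of the pairs $(i_p,j_p)$ that
they share. The overlap $\rho$ depends only on the unordered sets of rows and
columns, and equals $1$ when these sets agree.

Write $G_f=G'+G''$ as a sum of independent fields, where $G'$ corresponds to
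the terms of \eqref{E:xi} with $a=a'=0$. These come from the necklaces
$(+-)^d$, for which $s(w)=d$ and $g_w=(|z|^2-1)^d$. In polar coordinates,
\[\inprod f{(|z|^2-1)^d}=d\int_0^1f_0'(r)\,r^2(r^2-1)^{d-1}\,dr .\]
So $G'$ has variance $\sigma_0(f)^2$, and $G''$ has variance
$\varsigma^2:=\sigma(f)^2-\sigma_0(f)^2$.

The field $G'$ depends only on the two unordered sets. It therefore consists of
at most $4^n$ distinct variables, and $\E\max|G'|=O(\sqrt n)$. The field $G''$
depends only on the set of pairs $(i_p,j_p)$, for which there are
$\binom nm^2m!\le4^nm^m$ choices. Hence
\[\E\max G''\le(\varsigma+o(1))\sqrt{2m\log m}.\]

For the lower bound, keep only the orderings $\pi$ of the columns of the
upper-left block. On this family, the covariance of $G''$ is a power series in
$\kappa$ with nonnegative coefficients and no constant term, so it is at most
$\varsigma^2\kappa$. The latter is the covariance of
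$\varsigma m^{-1/2}\sum_i\chi_{i,\pi(i)}$, where the $\chi_{ij}$ are
independent standard Gaussian variables. By Slepian's inequality,
\[\E\max_\pi G''\ge\frac\varsigma{\sqrt m}\,\E\max_\pi\sum_{i=1}^m\chi_{i,\pi(i)}.\]
Choosing $\pi(1),\pi(2),\dots$ greedily collects the maxima of $m,m-1,\dots,1$
independent standard Gaussian variables. The right side is thus at least
$(\varsigma-o(1))\sqrt{2m\log m}$, which proves both limits.

If $\varsigma=0$, then $f$ is orthogonal to every $g_w$ with $a+a'\ge1$. The
span of these functions contains the harmonic polynomials vanishing at $0$, and
all products $(|z|^2-1)q$ with $q$ a polynomial vanishing at $0$. The latter
are dense in $H^1_0$ of the disc, since a point has zero capacity. Hence
$\sigma(f)=0$, and $f$ is constant on $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:distance}]
Fix $\varepsilon>0$. Applying one permutation to both $I$ and $J$ does not
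change the spectrum, so at most $4^nm^m$ truncations need to be considered. By
Lemma \ref{L:coulomb}, the probability that one of them has
$F>(1+\varepsilon)m\log m$ is at most
\[4^nm^m\exp\big\{Cm-(1-\tfrac Cm)(1+\varepsilon)m\log m\big\},\]
which is summable. The same lemma with $N=m\log m$ then shows that, with
probability one, for large $n$,
\[\max_{I,J}d_{BL}(\hat\mu_{I,J},\mu_\alpha)\le\max_{I,J}W_1(\hat\mu_{I,J},\mu_\alpha)
\le\big(\sqrt{1+\varepsilon}+o(1)\big)\sqrt{\frac{\log m}m}.\]

Conversely, choose a $1$-Lipschitz $C^1$ function $f$ with
$|f|\le1+\varepsilon$ and $f(z)=\operatorname{Re}z$ on $D$. Then
$\sigma(f)^2=\frac12$ and $\sigma_0(f)=0$, so Theorem \ref{T:main} gives
\[\max_{I,J}d_{BL}(\hat\mu_{I,J},\mu_\alpha)
\ge\frac{\max_{I,J}L_f(I,J)}{(1+\varepsilon)m}
=\frac{1+o(1)}{1+\varepsilon}\sqrt{\frac{\log m}m}.\]
Letting $\varepsilon\to0$ proves the first statement.

Finally, there are at most $2^n$ principal submatrices up to reordering. If $K$
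is a large constant, Lemma \ref{L:coulomb} and the Borel--Cantelli lemma show
that eventually all of them have $F\le Kn$, and hence
$W_1(\hat\mu_{I,I},\mu_\alpha)\le Cm^{-1/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHM} Y.~Ameur, H.~Hedenmalm and N.~Makarov. Random normal matrices and
Ward identities. \emph{Ann. Probab.} 43, 2015.

\bibitem{Bor} A.~Borodin. CLT for spectra of submatrices of Wigner random
matrices. \emph{Mosc. Math. J.} 14, 2014.

\bibitem{CHM} D.~Chafa\"i, A.~Hardy and M.~Ma\"ida. Concentration for Coulomb
gases and Coulomb transport inequalities. \emph{J. Funct. Anal.} 275, 2018.

\bibitem{CL} S.~Chatterjee and M.~Ledoux. An observation about submatrices.
\emph{Electron. Commun. Probab.} 14, 2009.

\bibitem{Chen} H.-B.~Chen. Free energy in spin glass models with conventional
order. arXiv:2401.10223.

\bibitem{CEK} G.~Cipolloni, L.~Erd\H os and O.~Kolupaiev. The non-Hermitian
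minor process. arXiv:2605.21265.

\bibitem{CS} B.~Collins and P.~\'Sniady. Integration with respect to the Haar
measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.}
264, 2006.

\bibitem{DJPY} Z.~Dong, T.~Jiang, T.~Pham and J.~Yao. Extreme principal minors
of Wishart and deformed GOE matrices. arXiv:2608.13154.

\bibitem{Dub} G.~Dubach. On eigenvector statistics in the spherical and
truncated unitary ensembles. \emph{Electron. J. Probab.} 26, 2021.

\bibitem{EKPZ} V.~Erba, F.~Krzakala, R.~P\'erez and L.~Zdeborov\'a. Statistical
mechanics of the maximum-average submatrix problem. arXiv:2303.05237.

\bibitem{LS} T.~Lebl\'e and S.~Serfaty. Fluctuations of two dimensional Coulomb
gases. \emph{Geom. Funct. Anal.} 28, 2018.

\bibitem{Led} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}.
American Mathematical Society, 2001.

\bibitem{MM} E.~Meckes and M.~Meckes. Spectral measures of powers of random
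matrices. \emph{Electron. Commun. Probab.} 18, 2013.

\bibitem{MS} E.~Meckes and K.~Stewart. On the eigenvalues of truncations of
random unitary matrices. arXiv:1811.08340.

\bibitem{MS2} E.~Meckes and K.~Stewart. Eigenvalue rigidity for truncations of
random unitary matrices. arXiv:1905.02233.

\bibitem{MSS} J.~Mingo, P.~\'Sniady and R.~Speicher. Second order freeness and
fluctuations of random matrices II. Unitary random matrices. \emph{Adv. Math.}
209, 2007.

\bibitem{MoSe} G.~Mordant and J.~Segers. Maxima and near-maxima of a Gaussian
random assignment field. \emph{Statist. Probab. Lett.} 173, 2021.

\bibitem{NPV} I.~Nourdin, G.~Peccati and F.~Viens. Comparison inequalities on
Wiener space. \emph{Stochastic Process. Appl.} 124, 2014.

\bibitem{Pan} D.~Panchenko. The Parisi formula for mixed $p$-spin models.
\emph{Ann. Probab.} 42, 2014.

\bibitem{PR} D.~Petz and J.~R\'effy. Large deviation for the empirical
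eigenvalue density of truncated Haar unitary matrices. \emph{Probab. Theory
Related Fields} 133, 2005.

\bibitem{RV} B.~Rider and B.~Vir\'ag. The noise in the circular law and the
Gaussian free field. \emph{Int. Math. Res. Not.}, 2007.

\bibitem{SS} E.~Sandier and S.~Serfaty. 2D Coulomb gases and the renormalized
energy. \emph{Ann. Probab.} 43, 2015.

\bibitem{ZS} K.~\.Zyczkowski and H.-J.~Sommers. Truncations of random unitary
matrices. \emph{J. Phys. A} 33, 2000.

\end{thebibliography}

\end{document}
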